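# Barrier subgradient method: a midpoint proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the rate of convergence of Nesterov's barrier subgradient method. The method maximizes a concave function over a bounded convex set, using a $\nu$-self-concordant barrier and subgradients bounded by $M$ in the local norms. We evaluate the usual telescoping inequality at one point, halfway between a solution and the average of the iterates. No smoothing, no shift toward the analytic center and no bound on the radius of the feasible set are needed. For the original choice of parameters, the gap after $n$ iterations is at most $M\big(4\sqrt{\nu/n}+2\nu\ln(2n)/n\big)$. This implies the original estimate for all $n$ and $\nu$, and removes the logarithm from its leading term. The original bound for general parameters follows from the same telescoping inequality and the standard radius bound.

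**Keywords:** convex optimization, subgradient methods, self-concordant barriers, dual averaging, relative accuracy.

## 1 Introduction

**Motivation.** The barrier subgradient method [6] is dual averaging with a self-concordant barrier in the role of the prox-function. Its main guarantee, Theorem 2 in [6], concerns concave functions with subgradients bounded by $M$ in the local norms. For the parameters (3.5) below, it bounds the gap after $n$ iterations by

$$
2M\left(\sqrt{\tfrac{\nu}{n}}+\tfrac{\nu}{n}\right)\left(1+\ln\left(2+\tfrac12c(Q)\sqrt{\nu n}\right)\right). \tag{1.1}
$$

Here $c(Q)=1$ for a cone with a logarithmically homogeneous barrier, and $c(Q)=3$ otherwise. The order $\ln n/\sqrt n$ is the one quoted in the recent work [11].

The difficulty is that the barrier may be infinite at the solution. The analyses known to us handle this as follows.

- **Smoothing.** In [6], the support function of the feasible set is smoothed by the barrier. The smoothing error is estimated along a segment joining a maximizer to the analytic center $x_0$. The loss at $x_0$ is controlled by the radius of the set in the local norm, with a separate bound for cones.
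- **Regret bounds.** The analysis of follow-the-regularized-leader [1, 4, 9] avoids the smoothing, and gives the shortest route known to us. The comparison point is still shifted toward $x_0$; Proposition 1 in [2] is a recent abstract form of this step. One has to bound the loss at $x_0$ and tune the size of the shift, which produces the logarithm.
- **Direct analysis of mirror descent.** De Marchi, Malitsky and Taylor [2] avoid the shift by a Lyapunov function. Their results concern proximal steps or relatively smooth objectives, and do not cover the present method.

We keep the telescoping inequality of the second approach (Lemma 1) and replace the shift by the following observation. *The gap function is nonnegative at the average of the iterates.* Moving halfway from the solution to this average therefore costs only a factor of two. At the resulting point, the barrier is controlled by its values at the iterates, and these values already occur in the telescoping inequality with a negative sign.

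Comparison points built from iterates were used for last-iterate bounds in Euclidean methods by Shamir and Zhang [8] and by Zamani and Glineur [10]. We are not aware of their use for controlling a barrier, nor of an earlier bound of order $1/\sqrt n$ for this method.

**Contents.** Section 2 recalls the two properties of the barrier on which the proof rests. Section 3 proves the rate of convergence. In Section 4 we recover the bound for general parameters, Theorem 1 in [6]. Section 5 treats relative accuracy and the online problem. The Appendix checks that our estimate never exceeds (1.1). No result of [6] is used in the proofs.

**Notation.** We work in a finite-dimensional space $E$ with dual $E^*$. A subgradient $g$ of a concave function $f$ at $x$ satisfies $f(y)\le f(x)+\langle g,y-x\rangle$ for all $y$ in its domain. We use the functions

$$
\omega(r)=r-\ln(1+r),\qquad \omega_*(\tau)=\max_{r\ge0}\{\tau r-\omega(r)\}=-\tau-\ln(1-\tau)\le\frac{\tau^2}{2(1-\tau)},
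$$

where $r\ge 0$ and $0\le\tau<1$. Statements of [6] are numbered as in the discussion paper.

## 2 Two properties of the barrier

Let $Q\subset E$ be a closed convex set without straight lines, and let $F$ be a $\nu$-self-concordant barrier for $Q$. Recall that $\nu\ge1$ ([5], Lemma 4.3.1). The local norms at $x\in\operatorname{int}Q$ are

$$
\|h\|_x=\langle\nabla^2F(x)h,h\rangle^{1/2},\qquad \|g\|_x^*=\langle g,[\nabla^2F(x)]^{-1}g\rangle^{1/2}.
$$

The first property is the basic lower bound for self-concordant functions ([5], Theorem 4.1.7):

$$
F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\omega(\|y-x\|_x),\qquad x,y\in\operatorname{int}Q. \tag{2.1}
$$

The second is that

$$
G(x)\stackrel{\rm def}{=}e^{-F(x)/\nu}\ \text{ is positive and concave on }\operatorname{int}Q. \tag{2.2}
$$

Written in terms of $\nabla^2G$, this is just the inequality $\langle\nabla F(x),h\rangle^2\le\nu\|h\|_x^2$ that defines $\nu$.

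Throughout, $\hat P$ is a closed convex set, $P=\hat P\cap Q$ is bounded, and $P_0=\hat P\cap\operatorname{int}Q$ is nonempty. Then $P_0$ is dense in $P$.

## 3 Rate of convergence

Let $f$ be concave on $P$ and subdifferentiable on $P_0$, and put $f_*=\sup_Pf$. Given positive parameters $\lambda_k$ and $\beta_k$, the method starts from $s_0=0$ and iterates

$$
\boxed{\;x_k=\arg\max_{x\in P_0}\{\langle s_k,x\rangle-\beta_kF(x)\},\qquad s_{k+1}=s_k+\lambda_kg_k,\qquad k\ge0,\;} \tag{3.1}
$$

where $g_k$ is a subgradient of $f$ at $x_k$. In particular, $x_0$ minimizes $F$ on $P_0$. Define

$$
l_k(y)=\sum_{i=0}^k\lambda_i\langle g_i,y-x_i\rangle,\qquad l_k^*=\max_{y\in P}l_k(y),\qquad S_k=\sum_{i=0}^k\lambda_i .
$$

The quantity to be estimated is the *gap* $l_k^*/S_k$. By the subgradient inequality,

$$
f_*-\frac1{S_k}\sum_{i=0}^k\lambda_if(x_i)\le\frac{l_k^*}{S_k}. \tag{3.2}
$$

As in [6], we assume that

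$$
\lambda_k\|g_k\|_{x_k}^*<\beta_k\le\beta_{k+1},\qquad k\ge0, \tag{3.3}
$$

and we write

$$
a_i=\beta_i\,\omega_*\!\left(\tfrac{\lambda_i}{\beta_i}\|g_i\|^*_{x_i}\right),\qquad A_k=\sum_{i=0}^ka_i,\qquad d_0=\beta_0,\qquad d_j=\beta_j-\beta_{j-1}\quad(j\ge1).
$$

The first lemma is the standard regret decomposition (compare [4, 9]). It holds for arbitrary vectors $g_i\in E^*$ satisfying (3.3).

**Lemma 1** *For every $x\in P_0$,*

$$
l_k(x)\le A_k+\sum_{j=0}^kd_j\,[F(x)-F(x_j)]. \tag{3.4}
$$

**Proof:**
Put $l_{-1}\equiv0$. Let $u\in P_0$ and $r=\|u-x_i\|_{x_i}$. Optimality of $x_i$ gives $\langle s_i,u-x_i\rangle\le\beta_i\langle\nabla F(x_i),u-x_i\rangle$. Hence, by (2.1),

$$
\begin{aligned}
l_i(u)-l_{i-1}(x_i)=\langle s_i+\lambda_ig_i,u-x_i\rangle
&\le\beta_i[F(u)-F(x_i)-\omega(r)]+\lambda_i\|g_i\|_{x_i}^*\,r\\
&\le\beta_i[F(u)-F(x_i)]+a_i .
\end{aligned}
$$

Add these inequalities, taking $u=x_{i+1}$ for $i<k$ and $u=x$ for $i=k$. The left-hand sides sum to $l_k(x)$. The barrier terms sum to $\beta_kF(x)-\sum_jd_jF(x_j)$, and $\beta_k=\sum_jd_j$. $\square$

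Now we choose the point $x$.

**Lemma 2** *For every $y\in P_0$ there are positive numbers $t_0,\dots,t_k$ such that*

$$
\sum_{j=0}^k\lambda_jt_j\le2S_k,\qquad \tfrac12\,l_k(y)\le A_k+\nu\sum_{j=0}^kd_j\ln t_j .
$$

**Proof:**
Take

$$
\bar x=\frac1{S_k}\sum_{j=0}^k\lambda_jx_j,\qquad z=\frac{y+\bar x}2,\qquad t_j=\frac{G(x_j)}{G(z)} .
$$

By (2.2), $G(z)\ge\frac1{2S_k}\sum_j\lambda_jG(x_j)$, which is the first inequality. Concavity of $f$ gives

$$
l_k(\bar x)\ge\sum_{i=0}^k\lambda_i[f(\bar x)-f(x_i)]\ge0 .
$$

Since $l_k$ is affine, $\frac12l_k(y)\le l_k(z)$. Apply (3.4) at $z$ and note that $F(z)-F(x_j)=\nu\ln t_j$. $\square$

It remains to substitute the parameters proposed in [6]:

$$
\lambda_k=1,\qquad\beta_k=M\left(1+\sqrt{\max\{k,1\}/\nu}\right),\qquad k\ge0. \tag{3.5}
$$

**Theorem 1** *Let method (3.1) use the parameters (3.5), where $M>0$ and $\|g_i\|_{x_i}^*\le M$ for all $i$. Then, for every $k\ge0$ and $n=k+1$,*

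$$
\frac{l_k^*}{S_k}\le M\left(4\sqrt{\frac\nu n}+\frac{2\nu\ln(2n)}n\right). \tag{3.6}
$$

**Proof:**
Dividing $f$ and all $\beta_i$ by $M$, we may assume $M=1$. Put $m=\max\{k,1\}\le n$. We have $a_i\le\frac1{2(\beta_i-1)}$, so

$$
A_k\le\sqrt\nu\,\Big(1+\sum_{j=2}^k\frac1{2\sqrt j}\Big)\le\sqrt{\nu m}. \tag{3.7}
$$

Fix $y\in P_0$ and take $t_0,\dots,t_k$ from Lemma 2. Their sum is at most $2n$. Let $t(s)$ be the step function equal to $t_0$ on $(0,1]$ and to $t_j$ on $(\sqrt{j-1},\sqrt j\,]$ for $2\le j\le k$. Since $\nu d_0=\nu+\sqrt\nu$, $d_1=0$, and $\nu d_j=\sqrt\nu(\sqrt j-\sqrt{j-1})$ for $j\ge2$, we have

$$
\nu\sum_{j=0}^kd_j\ln t_j=\nu\ln t_0+\sqrt\nu\int_0^{\sqrt m}\ln t(s)\,ds,\qquad
\int_0^{\sqrt m}s\,t(s)\,ds=\tfrac12\Big(t_0+\sum_{j=2}^kt_j\Big)\le n .
$$

As in the classical proof of the Carleman–Knopp inequality [3], we insert the weight $s$ under the logarithm. Using $\ln u\le u-1$ twice,

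$$
\int_0^{\sqrt m}\ln t(s)\,ds\le\int_0^{\sqrt m}\Big[\frac{s\,t(s)}{\sqrt n}-1-\ln\frac s{\sqrt n}\Big]ds
\le\sqrt n+\sqrt m\,\ln\frac{\sqrt n}{\sqrt m}\le2\sqrt n-\sqrt m .
$$

Together with (3.7) and $t_0\le2n$, Lemma 2 now gives $\frac12l_k(y)\le2\sqrt{\nu n}+\nu\ln(2n)$. Take the supremum over $y\in P_0$. $\square$

The right-hand side of (3.6) does not exceed (1.1) with $c(Q)=1$. This is an inequality between explicit functions of $n$ and $\nu$, verified in the Appendix. Thus we obtain the theorem of [6] with its better constant in all cases.

**Corollary 1** *Under the assumptions of Theorem 1, the gap $l_k^*/S_k$ is bounded by (1.1) with $n=k+1$ and $c(Q)=1$, whether or not $Q$ is a cone.*

The leading constant 4 in (3.6) cannot be replaced by a number below 2. Indeed, take $P=Q=[-1,1]$, $F(x)=-\ln(1-x^2)$ and $f(x)=\sqrt2\,x$, so that $\nu=M=1$. For $k\ge1$, the optimality condition in (3.1) gives

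$$
f_*-f(x_k)=\frac{2\beta_kx_k}{k(1+x_k)}\sim k^{-1/2}.
$$

Hence the gap is asymptotic to $2/\sqrt n$.

## 4 General parameters

Lemmas 1 and 2 hold for all parameters satisfying (3.3). However, the bound for such parameters in [6] is expressed through data at $x_0$. To recover it, we apply Lemma 1 on the segment toward $x_0$, as in the earlier proofs. One explicit point of this segment suffices.

**Theorem 2** *Let (3.1) be run with arbitrary vectors $g_i\in E^*$, and let (3.3) hold. Put $B=\nu\beta_{k+1}$, and let $D\ge0$ satisfy $l_k(x_0)\ge-D$. Then*

$$
l_k^*\le A_k+B\left[1+2\ln\left(1+\sqrt{(A_k+D)/B}\right)\right]. \tag{4.1}
$$

**Proof:**
By continuity, we may assume $D>0$. Put $\tau=\sqrt{(A_k+D)/B}$ and $\alpha=(1+\tau)^{-2}$. For $y\in P_0$, take $z=(1-\alpha)y+\alpha x_0$. By (2.2), $G(z)\ge\alpha G(x_0)\ge\alpha G(x_j)$ for all $j$. Since $d_j\ge0$ and $\sum_jd_j\le\beta_{k+1}$, Lemma 1 gives

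$$
(1-\alpha)l_k(y)-\alpha D\le l_k(z)\le A_k+B\ln(1/\alpha).
$$

Subtracting $(1-\alpha)A_k$ and solving for $l_k(y)-A_k$, we get

$$
\frac{l_k(y)-A_k}B\le\frac{\alpha\tau^2+\ln(1/\alpha)}{1-\alpha}=2\ln(1+\tau)+\frac{\tau^2+2\ln(1+\tau)}{\tau^2+2\tau}\le2\ln(1+\tau)+1.\qquad\square
$$

The constant $c(Q)$ comes from the following standard radius bound, which we use only here. If $x\in\operatorname{int}Q$, $y\in Q$ and $\langle\nabla F(x),y-x\rangle\ge0$, then $\|y-x\|_x\le\nu+2\sqrt\nu\le3\nu$ ([5], Theorem 4.2.5). If, in addition, $Q$ is a cone and $F$ is logarithmically homogeneous, then $\|y-x\|_x\le\nu$ ([7], Lemma 5).

This bound applies to $x=x_0$ and any $y\in P_0$. When the $g_i$ are subgradients of $f$, their monotonicity yields

$$
l_k(x_0)\ge\sum_{i=0}^k\lambda_i\langle g_0,x_0-x_i\rangle\ge-c(Q)\,\nu S_k\|g_0\|_{x_0}^* .
$$

With the corresponding value of $D$, inequality (4.1) is exactly Theorem 1 in [6].

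## 5 Relative accuracy

Let $\psi$ be concave on $Q$ and positive on $\operatorname{int}Q$, and let $\nabla\psi(x)$ be a subgradient at $x\in\operatorname{int}Q$. The following reduction is from [6].

If $\|h\|_x<1$, then $x+h\in\operatorname{int}Q$ ([5], Theorem 4.1.5). Hence $0<\psi(x)+\langle\nabla\psi(x),h\rangle$ for all such $h$. Thus the subgradient $\nabla\psi(x)/\psi(x)$ of $\ln\psi$ has local norm at most 1, and we can apply Theorem 1 and (3.2) to $f=\ln\psi$.

**Corollary 2** *For such $\psi$, run (3.1), (3.5) with $M=1$ and $g_i=\nabla\psi(x_i)/\psi(x_i)$. Then, with $n=k+1$,*

$$
\Big[\prod_{i=0}^k\psi(x_i)\Big]^{1/n}\ge\sup_P\psi\cdot\exp\left\{-4\sqrt{\frac\nu n}-\frac{2\nu\ln(2n)}n\right\}.
$$

By the Appendix, this implies Theorem 3 in [6]. Since $\ln(2n)\le\ln(2\nu)+\sqrt{n/\nu}$, relative accuracy $\delta$ is reached in $O\big(\nu/\delta^2+\nu\ln(2\nu)/\delta\big)$ iterations.

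Finally, suppose that step $i$ uses its own function $\psi_i$, again concave on $Q$ and positive on $\operatorname{int}Q$. Lemma 2 needs a fixed objective, so we do not claim (3.6) in this online setting. Theorem 2 does apply. Indeed,

$$
\langle g_i,x_0-x_i\rangle\ge\frac{\psi_i(x_0)}{\psi_i(x_i)}-1\ge-1,
$$

so we can take $D=n$. Here $B=\nu+\sqrt{\nu n}$, and $A_k\le B$ by (3.7). Therefore $(A_k+D)/B\le1+\sqrt{\nu n}\le(1+\frac12\sqrt{\nu n})^2$, and (4.1) bounds $l_k^*/n$ by (1.1) with $M=c(Q)=1$. Since $l_k(y)\ge\sum_i\ln[\psi_i(y)/\psi_i(x_i)]$, this gives the online guarantee of Theorem 4 in [6].

## 6 Appendix: Comparison of the two estimates

Put $p=\sqrt\nu\ge1$, $q=\sqrt n\ge1$ and $T=2+pq/2$. The difference between (1.1) with $c(Q)=1$ and the right-hand side of (3.6) is $2Mp\,\Delta(p,q)/n$, where

$$
\Delta(p,q)=(p+q)(1+\ln T)-2q-p\ln(2q^2).
$$

We show that $\Delta>0$. Using $\ln T+w/T\ge1+\ln w$ with $w=q(p+q)/2\ge q^2/2$, we obtain

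$$
\frac{\partial\Delta}{\partial p}=1+\ln T+\frac wT-\ln(2q^2)\ge2-\ln4>0 .
$$

So it is enough to consider $h(q)=\Delta(1,q)$. Its derivative

$$
h'(q)=\ln\left(2+\frac q2\right)-\frac3{4+q}-\frac2q
$$

is increasing, hence $h$ is convex. At $q=8/3$ we have

$$
h\left(\tfrac83\right)=\tfrac{11}3\ln\tfrac{10}3-\tfrac53-\ln\tfrac{128}9>0.09,\qquad 0<h'\left(\tfrac83\right)=\ln\tfrac{10}3-\tfrac65<0.004 .
$$

The tangent at this point gives $h(q)>0.09-\frac53\cdot0.004>0$ for all $q\ge1$. $\square$
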